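# Dawid Calibration with Unknown Checking Rules and Its Application to Trading on Rare Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a randomized forecaster that satisfies Dawid's calibration criterion almost surely for every Borel checking rule of the forecast and a $k$-dimensional signal. The forecaster does not know the rule, the outcomes are arbitrary, and the signal is reported with a perturbation tending to zero. The total error on the first $L$ selected steps is $O(L^\alpha)$ with $\alpha<1-1/(k+3)$, however long these steps take to occur. For a fixed precision, we determine the least possible additive error up to logarithmic factors in terms of a finite sign-preservation game. Its exponent shows that Dawid's criterion is polynomially harder than calibration normalized by time. As an application, a trader who never goes into debt profits from arbitrarily rare stationary inefficiencies of a market.

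## 1 Introduction

Online forecasts are commonly tested by selecting some of the steps and comparing the average forecast with the average outcome on those steps. A *checking rule* makes the selection before the outcome is known.

Let $S_i\in[0,1]$ be the outcomes and $p_i$ the forecasts. Let $I_i$ indicate that step $i$ is selected, and put $L_n=\sum_{i\le n}I_i$. Dawid's criterion [1] requires

$$
\frac1{L_n}\sum_{i=1}^n I_i(S_i-p_i)\to0\qquad\text{whenever }L_n\to\infty. \tag{1}
$$

A forecaster who announces the true conditional means satisfies (1) almost surely for each fixed rule. This guarantee has two features: the forecaster need not know the rule, and the rule may select steps arbitrarily rarely.

On adversarial sequences deterministic forecasters cannot be calibrated (Oakes [2]), but randomized ones can (Foster and Vohra [3]). The adversarial results known to us give up one of the two features.

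Lehrer [4] and Sandroni, Smorodinsky and Vohra [5] obtain (1) when a distribution over rules, or a countable family of rules, is given to the forecaster. For a given finite family, error bounds in terms of $L_n$ appear in [6].

Results covering all sets of forecasts [3, 7], or classes of bounded complexity [8], divide the error by $n$ instead of $L_n$. Trunov and V'yugin [10, 11] extend such results to all sets of pairs consisting of a forecast and a signal in $[0,1]^k$. They apply the random rounding of Kakade and Foster [9] to the signal as well, and obtain error $n^{1-1/(k+3)+\nu}$ for any $\nu>0$. Without signals, the work of Qiao and Valiant [12] and Dagan et al. [13] has led to a characterization of the optimal rate $n^{\gamma^*+o(1)}$ by Noarov [14] and Zou [15].

Bounds in terms of $n$ say nothing about a rare rule. For example, the trading guarantee of [10] applies only if the trader bets on about $n^{3/4+\nu}$ of the first $n$ steps or more. Moreover, no forecaster whose precision for signals tends to zero on a fixed schedule satisfies (1) for all rules (Appendix A.3).

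Our goal is to recover both features of Dawid's theorem for arbitrary sequences, and to find what this costs. We use the following game.

**FOR** $i=1,2,\dots$

- *Market* announces a signal $x_i\in[0,1]^k$.
- *Forecaster* announces a distribution $\pi_i$ on $[0,1]^{k+1}$. A *report* $(\tilde p_i,\tilde x_i)$ is drawn from it and hidden from *Market*.
- *Market* announces $S_i\in[0,1]$, and the report becomes public.

**ENDFOR**

As in [10], a checking rule is a set $\mathcal S\subseteq[0,1]^{k+1}$, and $I_i=1$ when $(\tilde p_i,\tilde x_i)\in\mathcal S$. The set is Borel and fixed before the game. *Market* may know it, while *Forecaster* does not. We allow $k=0$. With the maximum norm, put

$$
\mathcal E_n=\sum_{i\le n}I_i(S_i-\tilde p_i),\qquad
\mathcal D_n=\sum_{i\le n}I_i\|\tilde x_i-x_i\|.
$$

Section 2 bounds these quantities in terms of $L_n$ alone and proves a matching lower bound at fixed precision. Section 3 applies the forecasts to trading.

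## 2 Computing forecasts calibrated for every rule

The letters $C,c$ denote positive constants that depend only on $k$ and may change between occurrences.

**Theorem 1.** *For every $k\ge0$ there are a forecaster and an exponent $\alpha\in(\frac12,1-\frac1{k+3})$ with the following property. For every checking rule, every strategy of Market and every $\tau\ge1$, with probability at least $1-e^{-\tau}$,*

$$
|\mathcal E_n|+\mathcal D_n\le C\bigl(L_n^\alpha+\sqrt{\tau L_n}+\tau\bigr)\qquad\text{for all }n. \tag{2}
$$

*In particular, for each rule the forecasts $\tilde p_i$ satisfy (1) almost surely. Also, almost surely $\tilde x_n-x_n\to0$ and $\tilde p_n-p_n\to0$, where $p_n$ is a deterministic function of the signals and the past outcomes.*

Unlike in [10], the randomization need not be unbiased.

The theorem also covers any given countable family of selection rules $G_1,G_2,\dots$ that depend on the past. Use the signal $x_i=\sum_j2\cdot3^{-j}G_j(i)$. Since $\tilde x_i-x_i\to0$, each $G_j(i)$ is eventually a fixed Borel function of $\tilde x_i$. Hence (1) holds for $G_j$ intersected with *any* Borel set of forecasts, whereas [5] needs a countable list of such sets in advance.

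To measure the cost of a fixed precision $\Delta$, define

$$
B_k(\Delta)=\inf_{\text{Forecaster}}\ \sup_{\mathcal S,\ \text{Market}}\ 
E\sup_{n\ge0}\bigl(|\mathcal E_n|-\Delta L_n\bigr),
$$

where the forecaster must always satisfy $\|\tilde x_i-x_i\|\le\Delta$.

This quantity is governed by a fractional form of the sign-preservation game of [12]. A *word* is a nonempty sequence $j_1,j_2,\dots$ of **distinct** letters from $\{1,\dots,m\}$. Let $U_t^+$ mean that all letters after $j_t$ are larger than $j_t$, and $U_t^-$ that they are all smaller. A *labeling* assigns a number $\theta_t=\theta(j_1,\dots,j_t)\in[0,1]$ to each prefix. Put

$$
b(m)=\min_\theta\ \max_{\text{words}}\ \sum_t\Bigl(\theta_t\mathbf 1[U_t^+]+(1-\theta_t)\mathbf 1[U_t^-]\Bigr).
$$

By the minimax theorem,

$$
b(m)=\max_P E\sum_t\rho_t,\qquad \rho_t=\min_\pm P(U_t^\pm\mid j_1,\dots,j_t), \tag{3}
$$

where $P$ ranges over distributions on words. The right-hand side also appears in [15]. Appendix A.2 proves the following facts, using [13] for $\beta<1$.

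**Lemma 1.** *The function $b$ is nondecreasing and subadditive. The limit $\beta=\lim\ln b(m)/\ln m$ exists, $1\le b(m)\le m^\beta$, and $1/2\le\beta<1$.*

**Theorem 2.** *For every $k\ge0$ and all sufficiently small $\Delta$,*

$$
\frac{c}{\ln^3(1/\Delta)}\cdot\frac{b(\lceil1/\Delta\rceil)}{\Delta^{k+1}}
\le B_k(\Delta)\le
C\ln^3(1/\Delta)\cdot\frac{b(\lceil1/\Delta\rceil)}{\Delta^{k+1}}.
$$

*Thus $B_k(\Delta)=\Delta^{-(k+1+\beta)+o(1)}$. The lower bound holds even for signals and binary outcomes fixed in advance.*

### 2.1 The forecasting algorithm

One construction gives both upper bounds. It rests on two devices.

First, the accumulated probability of a report may grow only by a small factor in one step. The errors of a report are then small relative to its own accumulated probability, even if *Market* abandons it at once. Probability that a fine grid cannot yet accept passes to a coarser grid.

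Second, we give the bias of a coarse grid a chosen sign and cancel it later. A continuum of copies of the word game chooses the signs.

Displaced forecasts and their later cancellation come from [13]; see [15] and its references for cancellation of observed residuals. We choose $p_n$ by defensive forecasting [16]. Adaptive grids are used for bounds in terms of $n$ in [17], and geometrically growing release probabilities occur in differential privacy [18].

**Parameters.** The levels are the positive integers $s\le s^*$, where $s^*$ may be infinite. Level $s$ has forecast mesh $\delta_s=2^{-s}$, an integer group size $1\le m_s\le2^s$, and a tolerance $\Delta_s$. The tolerances are powers of $1/2$ with

$$
\Delta_s\le\delta_s,\qquad \Delta_s/4\le\Delta_{s+1}\le\Delta_s.
$$

Put

$$
\ell_s=\ln(e/\Delta_s),\qquad N_s=\frac{\ell_s}{\delta_s\Delta_s},\qquad
w_s=\Delta_s^{k+2},\qquad f_s(W)=\min\{1,W/N_s\}.
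$$

**Nodes and groups.** Partition the signal space into nested dyadic cubes, with side $\Delta_s$ at level $s$. A *node* is a triple $(s,u,j)$, where $u$ is such a cube and $0\le j\le2^s$.

For fixed $s,u$, split the nodes according to $j\bmod8$. Cut each residue class into *groups* of $m_s$ consecutive members, the last possibly smaller. This gives at most $C2^s/m_s$ groups.

Each group keeps a word $\sigma_r$ for every real $r>0$, initially empty. The letters are its nodes, ordered by $j$. Fix an optimal labeling for $m_s$ letters. Each node keeps a counter, initially zero.

**Accounts.** Each node has a plus account and a minus account, with forecasts

$$
v^+=\max\{0,(j-2)\delta_s\},\qquad v^-=\min\{1,(j+2)\delta_s\}.
$$

The report of an account $a$ consists of its forecast $v_a$ and the centre of $u$. Different accounts may have the same report. If $\pi_i(a)$ is the probability given to $a$ at step $i$, define

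$$
W_a(n)=w_s+\sum_{i\le n}\pi_i(a),\qquad R_a(n)=\sum_{i\le n}\pi_i(a)(S_i-v_a).
$$

The initial values $W_a(0)$ sum to at most $\sum_s2(2^s+1)\Delta_s^2\le3$.

When $a$ is *offered* mass $\mu$ at step $n$, it takes $\mu f_s(W_a(n-1))$ and refuses the rest.

**One step.** At step $n$, for a trial forecast $p\in[0,1]$, send mass $1$ to level $\min\{n,s^*\}$. When mass $\mu$ arrives at level $s$, each node $(s,u,j)$ with $x_n\in u$ receives

$$
\mu\max\{0,1-|p/\delta_s-j|\}.
$$

At most two nodes of the level receive positive mass, and they belong to different groups. Each of them acts as follows.

1. *Correction.* Call an account in its group eligible if it is a plus account of a larger node with $R_a(n-1)>0$, or a minus account of a smaller node with $R_a(n-1)<0$. Go through the eligible accounts in a fixed order, offering each all the mass that remains.
2. *Placement.* Let $\mu'$ be the remaining mass and $c_0$ the node's counter. Append the node to $\sigma_r$ for every $r\in(c_0,c_0+\mu']$, and let $\theta_r$ be the label of the extended word. Offer $\int\theta_r\,dr$ to the node's plus account and $\int(1-\theta_r)\,dr$ to its minus account, integrating over this interval. Add $\mu'$ to the counter.
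3. Send the mass refused in the placement to level $s-1$.

Mass leaving level $1$ is *overflow*. Its report is $1/2$ together with the centre of the level-one cube containing $x_n$.

A node occurs at most once in each word, and $r\mapsto\sigma_r$ is piecewise constant. The resulting probabilities are continuous in $p$. Each account receives at most one offer per step, so

$$
\pi_n(a)\le f_s(W_a(n-1))\le\Delta_sW_a(n-1). \tag{4}
$$

**Choosing the deterministic forecast.** For each level define marks $y_0=w_s$ and $y_{g+1}=y_g+f_s(y_g)$. For an account $a$ of that level and integers $0\le g<h$, put

$$
z_i^{a,g,h}=\frac{\operatorname{length}\bigl([W_a(i-1),W_a(i)]\cap[y_g,y_h]\bigr)}{f_s(y_h)}.
$$

This number is zero unless $W_a(i-1)<y_h$, so by (4) it lies in $[0,1]$. Define

$$
\mathcal M_n=\sum_a\ \sum_{g<h}\ \sum_\pm\frac{w_s}{h^3}\prod_{i\le n}\bigl(1\pm\delta_sz_i^{a,g,h}(S_i-p_i)\bigr),
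$$

where $s$ is the level of $a$. Then $\mathcal M_0\le6\sum_hh^{-2}<10$.

If $p$ is used at step $n$, the increment of $\mathcal M$ has the form $F_n(p)(S_n-p)$. The function $F_n$ is continuous, because its series is dominated term by term by that of $\mathcal M_{n-1}$. Let $p_n$ be the smallest root of $F_n$. If there is none, take $p_n=1$ when $F_n>0$ and $p_n=0$ when $F_n<0$.

Announce the distribution obtained with $p=p_n$, and keep the corresponding updates of the words and counters. For all outcomes, $\mathcal M_n\le\mathcal M_{n-1}<10$.

### 2.2 Proof of the upper bounds

The next three lemmas hold for every sequence of signals and outcomes. Within their proofs we omit the index $s$ when it is fixed.

**Lemma 2.** *For every account $a$ of level $s$ and all $0\le n'\le n$,*

$$
\Bigl|\sum_{n'<i\le n}\pi_i(a)(S_i-p_i)\Bigr|\le\delta_s\sum_{n'<i\le n}\pi_i(a)+C\Delta_sW_a(n).
$$

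*Proof.* Every term of $\mathcal M_n$ is positive and below $10$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$
\Bigl|\sum_{i\le n}z_i^{a,g,h}(S_i-p_i)\Bigr|\le\delta\sum_{i\le n}z_i^{a,g,h}+\frac{\ln(10h^3/w)}{\delta}. \tag{5}
$$

Write $W=W_a(n)$. If $[W_a(n'),W]$ contains fewer than two marks, its length is at most $2f(W)\le2\Delta W$, and we are done.

Otherwise let $y_g,y_h$ be its first and last marks. The part outside $[y_g,y_h]$ has length at most $2f(W)$. Multiplying (5) by $f(y_h)\le f(W)$ gives the lemma with last term

$$
f(W)\bigl(2+\delta^{-1}\ln(10h^3/w)\bigr). \tag{6}
$$

The marks grow by the factor $1+1/N$ until they reach $N$, and then by unit steps. Thus $h\le2N\ln(N/w)+1+W$, and

$$
\ln(10h^3/w)\le C\ell+3\ln(1+W/N).
$$

Both $f(W)$ and $f(W)\ln(1+W/N)$ are at most $W/N$. Hence (6) is at most $C\ell W/(\delta N)=C\Delta W$. ∎

**Lemma 3.** *Over the whole game, a node of level $s<s^*$ receives mass at most $Q_s=CN_s\ell_s$. The total overflow is at most $C\Delta_1^{-k-1}\ell_1^2$.*

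*Proof.* An account refuses mass only while $W_a<N$. During that time an offer $\mu\le1$ multiplies $W_a$ by $1+\mu/N\ge e^{\mu/(2N)}$. It therefore refuses at most $2N\ln(N/w)+1\le CN\ell$ in total. Summing over level one bounds the overflow.

Apart from at most one unit at step $s$, all mass received by $(s,u,j)$ was refused at nodes $(s+1,u',j')$ with $u'\subseteq u$ and $|j'-2j|\le2$. There are at most $5\cdot4^k$ such nodes, and $N_{s+1}\ell_{s+1}\le CN_s\ell_s$. ∎

Consequently the total probability ever assigned to a level $s<s^*$ is at most

$$
T_s=C\Delta_s^{-k}2^sQ_s=C\ell_s^2\Delta_s^{-k-1}\delta_s^{-2}. \tag{7}
$$

**Lemma 4.** *For every $n$ there are numbers $0\le X_a\le W_a(n)$ such that each account of level $s$ satisfies*

$$
|R_a(n)|\le C\Delta_sW_a(n)+4\delta_sX_a.
$$

*For $s<s^*$, the sum of $X_a$ over level $s$ is at most $CT_sb(m_s)/m_s$.*

*Proof.* We treat plus accounts; minus accounts are symmetric.

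A plus account with $j\le1$ receives no corrections, and $|p_i-v_a|\le2\delta$ whenever it is used. By Lemma 2 we may take $X_a=\sum_{i\le n}\pi_i(a)$. Counting both signs, there are four such boundary accounts per cube. For $s<s^*$ they contribute at most $4\Delta^{-k}Q_s$, which is within the required bound.

Let $j\ge2$. In a placement, $\delta\le p_i-v_a\le3\delta$. In a correction the offering node has index at most $j-8$, so $p_i-v_a\le-5\delta$. Let $P$ and $P'$ be the masses that $a$ takes in placements and corrections during $(n',n]$. Lemma 2 gives

$$
R_a(n)-R_a(n')\le4\delta(P-P')+C\Delta W_a(n), \tag{8}
$$

$$
R_a(n)-R_a(n')\ge-C\Delta W_a(n)\qquad\text{if }P'=0. \tag{9}
$$

For the lower estimate, let $n'\le n$ be the last step at which $a$ took a correction, or $0$ if there is none. The residual is positive just before a correction, so (4) gives $R_a(n')\ge-\Delta W_a(n)$. By (9), $R_a(n)\ge-C\Delta W_a(n)$.

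For the upper estimate, call $r$ *surviving* if, after step $n$, the node of $a$ occurs in $\sigma_r$ and all later letters are larger. Let $X_a$ be the smaller of $W_a(n)$ and the integral of this node's labels $\theta_r$ over the surviving $r$.

Suppose $R_a(n)>0$. Choose the smallest $n'$ such that $R_a$ is positive throughout $[n',n]$. By (4), $R_a(n')\le\Delta W_a(n)$. In view of (8), it suffices to show that $P-P'\le X_a$.

The mass $P$ is an integral over those $r$ for which the node was appended during $(n',n]$. The integrand is $\theta_r$ times the acceptance rate $f(W_a)$ at that moment.

If such an $r$ does not survive, let $i(r)\le n$ be the first later step at which a smaller node is appended to $\sigma_r$. Fix a step $i$, and let $\mu'$ be the mass placed by that smaller node. The set $\{r:i(r)=i\}$ has measure at most $\mu'$. Since $R_a(i-1)>0$, the account $a$ was offered a correction of at least $\mu'$ at step $i$. Acceptance rates never decrease, so this set contributes at most

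$$
\mu'f(W_a(i-1))\le\pi_i(a)
$$

to $P$. Summing over $i$, the nonsurviving $r$ contribute at most $P'$. Together with $P\le W_a(n)$, this proves $P-P'\le X_a$.

Finally, let $s<s^*$. By Lemma 3, $\sigma_r$ is empty for $r>Q_s$. In each word the surviving labels of both signs sum to at most $b(m_s)$. Hence the nonboundary accounts of a group contribute at most $Q_sb(m_s)$. There are at most $C\Delta^{-k}2^s/m_s$ groups. ∎

Fix a checking rule. Let $\bar L_n,\bar{\mathcal E}_n,\bar{\mathcal D}_n$ be obtained by averaging each term of $L_n,\mathcal E_n,\mathcal D_n$ over $\pi_i$. Let $\bar L_{n,s}$ be the contribution of level $s$ to $\bar L_n$. Sum Lemma 4 over the accounts whose reports belong to the rule. A report of level $s$ moves the signal by at most $\Delta_s$, so

$$
|\bar{\mathcal E}_n|+\bar{\mathcal D}_n\le
\frac{C\ell_1^2}{\Delta_1^{k+1}}
+C\sum_s\left(\Delta_s\bar L_{n,s}+\delta_s\min\Bigl\{\bar L_{n,s},\,T_s\frac{b(m_s)}{m_s}\Bigr\}\right). \tag{10}
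$$

Here $\bar L_{n,s}\le T_s$, with the convention $T_{s^*}=\infty$. The first term covers the overflow and the initial values $W_a(0)$.

*Proof of Theorem 1.* Put $\eta=1-\beta$ and $\nu=\eta/(4k+4)$. Choose

$$
s^*=\infty,\qquad\Delta_s=2^{-\lceil(1+\nu)s\rceil},\qquad m_s=2^{\lceil s/2\rceil}.
$$

By (7) and Lemma 1,

$$
T_s\le Cs^2\Delta_s^{-(k+1)-2/(1+\nu)},\qquad
T_s\frac{b(m_s)}{m_s}\le Cs^2\delta_s^{-(k+3)+\eta/4}.
$$

Thus for some $\alpha\in(\frac12,1-\frac1{k+3})$ these quantities are at most $C\Delta_s^{-1/(1-\alpha)}$ and $C\delta_s^{-1/(1-\alpha)}$, respectively. Splitting at $\Delta_s=L^{\alpha-1}$ and summing two geometric series gives

$$
\sum_s\Delta_s\min\{L,\Delta_s^{-1/(1-\alpha)}\}\le CL^\alpha,
$$

and likewise for $\delta_s$. Therefore (10) is at most $C(1+\bar L_n^\alpha)$.

Apply (20) of Appendix A.1 to $V_i=\frac12I_i(\pm(S_i-\tilde p_i)+\|\tilde x_i-x_i\|)$, with $\lambda=2^{-j}$ and confidence parameter $\tau+j+3$, for all $j\ge0$. Apply (21) with parameter $\tau+3$. With probability at least $1-e^{-\tau}$, for all $n$ and $j$, we have $\bar L_n\le2L_n+4(\tau+3)$ and

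$$
|\mathcal E_n|+\mathcal D_n\le C(1+\bar L_n^\alpha)+2^{1-j}\bar L_n+2^{j+1}(\tau+j+3).
$$

Choose $j$ with $2^j\le\sqrt{1+\bar L_n/\tau}<2^{j+1}$. Since $\alpha>1/2$, we have $2^j(j+3)\le C(1+\bar L_n^\alpha)$, and (2) follows. Letting $\tau\to\infty$ gives (1).

Each level, and the overflow, has bounded total probability. Each is therefore drawn only finitely often, almost surely. A report of level $s$ satisfies $\|\tilde x_n-x_n\|\le\Delta_s$ and $|\tilde p_n-p_n|\le(8m_s+3)\delta_s$. Both bounds tend to zero with $s$. ∎

*Proof of the upper bound in Theorem 2.* Take $s^*$ finite, $\Delta_s=\Delta'=2^{-s^*}$ and $m_s=2^s$. Write $\ell=\ln(e/\Delta')$. For $s<s^*$,

$$
\delta_sT_sb(m_s)/m_s\le C\ell^2(\Delta')^{-k-1}b(1/\Delta').
$$

Since $\delta_{s^*}=\Delta'$, inequality (10) gives

$$
|\bar{\mathcal E}_n|\le C\Delta'\bar L_n+C\ell^3(\Delta')^{-k-1}b(1/\Delta').
$$

Use (20) with $\lambda=\Delta'$, and (21). With probability at least $1-3e^{-\tau}$, for all $n$,

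$$
|\mathcal E_n|\le C_1\Delta'L_n+C\ell^3(\Delta')^{-k-1}b(1/\Delta')+C\tau/\Delta',
$$

where $C_1\ge1$ is a constant. Choose the largest $\Delta'$ with $C_1\Delta'\le\Delta$. Integrating the tail bound and using subadditivity of $b$ completes the proof. ∎

### 2.3 Proof of the lower bound

As in [12–15], letters of a word become blocks of Bernoulli trials. There is an additional difficulty here: each use of a forecast earns an allowance $\Delta$ that may absorb later errors. Distinctness of the letters keeps the total effect of these allowances small. We first take $k=0$.

**The outcomes.** For large $m$ put

$$
\kappa=\frac1{800m\ln m},\qquad h=\frac{10\ln m}{\kappa},\qquad N=\lceil400mh\ln m\rceil.
$$

Choose the largest $m$ with $\Delta\le1/(1296\sqrt N)$. Then $\Delta\le\kappa$, and

$$
N\asymp m^2\ln^3m,\qquad m\asymp\Delta^{-1}\ln^{-3/2}(1/\Delta).
$$

Draw a word from an optimal distribution in (3). Positions with $\rho_t\le1/(2m)$ contribute at most $1/2$ to (3). Split the other values of $\rho_t$ into dyadic ranges. This gives a number $\rho>0$ such that

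$$
\rho\,E\#\{t:\rho_t\ge\rho\}\ge c\,b(m)/\ln m.
$$

Call these positions *stages*. Whether $t$ is a stage depends only on $j_1,\dots,j_t$.

Partition $[0,1]$ into $3m$ equal intervals, called *bins*. Let $J_t$ be bin number $m+j_t$, and let $q_t\in[1/3,2/3]$ be its midpoint. At each stage toss a fair coin. On heads, *play* the stage by generating $N$ independent Bernoulli outcomes with mean $q_t$. On tails, skip it. The total number $n$ of outcomes satisfies

$$
\rho En\ge cNb(m)/\ln m. \tag{11}
$$

**The quantity to be bounded.** Fix any forecaster. In this subsection, $\pi_i$ denotes the marginal distribution of $\tilde p_i$ against a fixed outcome sequence. It depends only on the preceding outcomes. For an interval $H$, define

$$
W(H)=\sum_i\pi_i(H),\qquad R(H)=\sum_i\int_H(S_i-v)\,\pi_i(dv).
$$

The sums run up to the current time; the subscript $n$ denotes final values. Put

$$
X=\sum_H\bigl(|R_n(H)|-\Delta W_n(H)\bigr)_+,
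$$

where $H$ runs over the left and right halves of all bins.

For a fixed sequence, form two rules from the halves with a positive term in $X$, according to the sign of $R_n(H)$. One of them has $E(|\mathcal E_n|-\Delta L_n)\ge X/2$. It therefore suffices to prove

$$
EX\ge c\,m\,b(m). \tag{12}
$$

Let $O$ be the total probability assigned outside the current bin $J_t$, summed over all steps. We give one estimate for large $O$ and another for small $O$.

Both use the following observation. If $G_t\ge0$ is determined by the letters, coins and outcomes through stage $t$, and vanishes when $t$ is not a stage, then

$$
E\bigl(G_t\mathbf 1[U_t^\pm]\bigr)\ge\rho EG_t. \tag{13}
$$

Indeed, given $j_1,\dots,j_t$, those coins and outcomes are independent of the rest of the word.

**Forecasts outside the current bin.** For a bin $J$, let $A(J)$ be defined like $R(J)$ with each outcome replaced by its mean. Put

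$$
Y^\pm(J)=\bigl(\pm A(J)-2\kappa W(J)-h\bigr)_+.
$$

Given the word and the coins, $\exp(\pm\kappa(R(J)-A(J))-\kappa^2W(J))$ is a supermartingale. Hence, outside an event of probability $6m^{-9}$, every bin satisfies $|R_n(J)-A_n(J)|\le\kappa W_n(J)+h$. In that case $X\ge\sum_J(Y_n^+(J)+Y_n^-(J))$. This sum never exceeds $mN$, so for large $m$

$$
EX+1\ge E\sum_J\bigl(Y_n^+(J)+Y_n^-(J)\bigr). \tag{14}
$$

Suppose $J$ lies $l\ge1$ bins to the left of $J_t$. Then $q_t-v\ge l/(6m)\ge2\kappa$ on $J$. During stage $t$, the quantity $Y^+(J)$ cannot decrease and $Y^-(J)$ cannot increase. The symmetric statement holds on the right.

Let $G_t^+$ be the total increase of $Y^+$ during stage $t$ over bins left of $J_t$, plus the value of $Y^+(J_t)$ at the end of the stage. Define $G_t^-$ symmetrically, and put $G=\sum_t(G_t^++G_t^-)$.

For a fixed bin $J$, consider the first stage at which $U_t^+$ holds and $J$ is equal to or left of $J_t$. All later stages lie strictly to the right of $J$, so $Y^+(J)$ never decreases afterwards. It follows that

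$$
\sum_JY_n^+(J)\ge\sum_tG_t^+\mathbf 1[U_t^+],
$$

and similarly for the minus sign. By (13) and (14), $EX+1\ge\rho EG$.

We next compare $G$ with $O$. Let $V_{t,J}$ be the sum of the absolute changes of $Y^+(J)$ and $Y^-(J)$ during stage $t$. Each $Y^\pm(J)$ starts at zero and stays nonnegative, and $J$ is the current bin at most once. Its decreases in the other stages are thus bounded by its increases in those stages plus its value at the end of its own stage. Hence

$$
\sum_t\sum_{J\ne J_t}V_{t,J}\le2G.
$$

Suppose a played stage assigns mass $\mu$ to a bin $J$ at distance $l\ge1$ from $J_t$. Then $A(J)$ changes by at least $\mu l/(6m)$ in absolute value. Since $|A-(Y^+-Y^-)|\le2\kappa W+h$ at all times,

$$
\mu\le\frac{6m}{l}\bigl(V_{t,J}+4\kappa W_n(J)+2h\bigr).
$$

For fixed $t$, the sum of $1/l$ over bins is at most $4\ln m$. Because the letters are distinct, the same holds for fixed $J$ and the sum over stages. There are $n/N$ played stages and $\sum_JW_n(J)=n$. Therefore

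$$
O\le12mG+96m\kappa n\ln m+48mh\,\frac nN\ln m\le12mG+\frac n4.
$$

We conclude that

$$
EX+1\ge\frac{\rho}{12m}\Bigl(EO-\frac{En}4\Bigr). \tag{15}
$$

**Forecasts inside the current bin.** Let $Z_t$ be the sum of $|R(H)|$ over the two halves of $J_t$ at the end of stage $t$, whether played or skipped.

Condition on the word and the coins. On $U_t^+$, all later means exceed every point of $J_t$ by at least $1/(6m)\ge\Delta$. So $(R(H)-\Delta W(H))_+$ is a submartingale after stage $t$. On $U_t^-$ the same holds with $-R(H)$. The bins $J_t$ are distinct, and (13) gives

$$
EX\ge\rho\Bigl(E\sum_tZ_t-\Delta En\Bigr). \tag{16}
$$

Now condition on everything before the coin of stage $t$. Let $E'$ denote expectation given also that the stage is played. Let $\xi_L,\xi_R$ be the increments of $R$ on the two halves of $J_t$. With sums over this stage, put

$$
M=\sum_i\pi_i(J_t)(S_i-q_t),\qquad \Gamma=\sum_i(S_i-q_t),\qquad\mu=\sum_i\pi_i(J_t).
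$$

Because the stage is skipped with probability $1/2$, the triangle inequality shows that the conditional mean of $Z_t$ is at least $\frac12E'(|\xi_L|+|\xi_R|)$. Moreover,

$$
E'|\xi_L+\xi_R-M|\le E'\sum_i\int_{J_t}|q_t-v|\,\pi_i(dv)=E'(\xi_L-\xi_R).
$$

So $E'|M|\le2E'(|\xi_L|+|\xi_R|)$, and the conditional mean of $Z_t$ is at least $E'|M|/4$.

Orthogonality of martingale differences gives $E'(M\Gamma)\ge\frac29E'\mu$ and $E'M^2\le N/4$. Also $E'\Gamma^4\le3N^2$, so $E'(|M|\Gamma^2)\le N^{3/2}$ by the Cauchy–Schwarz inequality. Using $|\Gamma|\le18\sqrt N+\Gamma^2/(18\sqrt N)$, we get

$$
\tfrac29E'\mu\le18\sqrt N\,E'|M|+\frac N{18},
\qquad\text{that is,}\qquad
E'|M|\ge\frac{E'\mu-N/4}{81\sqrt N}.
$$

Each stage is played with probability $1/2$, and the total mass inside the current bins is $n-O$. Summing over stages gives

$$
E\sum_tZ_t\ge\frac{3En/4-EO}{162\sqrt N}. \tag{17}
$$

**Completing the proof.** If $EO\ge En/2$, then (15) gives $EX+1\ge\rho En/(48m)$. Otherwise (16) and (17) give $EX\ge\rho En/(1296\sqrt N)$. In both cases (11) implies (12). Subadditivity gives $b(m)\ge cm\Delta\,b(\lceil1/\Delta\rceil)$, which proves the lower bound for $k=0$.

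For general $k$, choose at least $(3\Delta)^{-k}$ signals at mutual distance at least $3\Delta$. Run an independent copy of the construction for each signal, one after another. The reported signals of different copies lie in disjoint balls, so a rule can treat the copies separately. Conditionally on the earlier outcomes, (12) applies to each copy. Adding these estimates proves Theorem 2. ∎

### 2.4 Comparison with calibration normalized by time

In *sign preservation with reuse* [13], a pointer makes at most $T$ requests, each for an empty cell among $m$ ordered cells. After a request, a labeler may erase pluses to its right and minuses to its left, and must then write a sign in the requested cell. Let $\operatorname{opt}(m,T)$ be the number of remaining signs that the pointer can force. Put $g(a)=\lim_m\log_m\operatorname{opt}(m,\lfloor m^a\rfloor)$.

Let $\gamma^*$ be the minimax exponent, as a power of $n$, of the expected value of $\sum_v\bigl|\sum_{i\le n:\tilde p_i=v}(S_i-v)\bigr|$ for binary outcomes. Zou [15, Theorems 1 and 2] proves that $g$ is well defined and that

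$$
\gamma^*=\max_{a\ge0}\frac{1+g(a)}{2+a},\qquad g(a)\le\frac{47}{1750}+\frac{6a}7. \tag{18}
$$

Noarov [14] proves $\gamma^*\le200/329$. Since $b(m)\le\operatorname{opt}(m,m)$ (Appendix A.2), these results give $\beta\le g(1)\le3\gamma^*-1<0.824$. We use them only in this subsection.

**Corollary 1.** *Any forecaster satisfying (2) has*

$$
\alpha\ge\frac{1+\beta}{2+\beta}\ge\frac35,\qquad\text{and moreover}\qquad\frac{1+\beta}{2+\beta}>\gamma^*.
$$

*Thus the optimal rate $n^{\gamma^*+o(1)}$ cannot be attained with $L_n$ in place of $n$.*

*Proof.* We may assume $1/2\le\alpha<1$ and use rules that ignore the signal. Young's inequality and integration over $\tau$ turn (2) into $B_0(\Delta)=O(\Delta^{-\alpha/(1-\alpha)})$. Theorem 2 now gives $\alpha/(1-\alpha)\ge1+\beta$.

For the strict inequality, consider the following labeler. He erases whenever possible, appends the $r$th request of each cell to a word $\sigma_r$, and writes a plus exactly when its optimal label is at least $1/2$. Each word accounts for at most $2b(m)$ remaining signs. At most $T/u$ cells are requested more than $u$ times. Hence $\operatorname{opt}(m,T)\le2ub(m)+T/u$ for every integer $u\ge1$, and so

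$$
g(a)\le(a+\beta)/2\qquad\text{for }a\ge\beta.
$$

This makes the ratio in (18) smaller than $(1+\beta)/(2+\beta)$ when $a>\beta$. For $a<\beta$ the same follows from $g(a)\le a$. For $a=\beta\ge1/2$, the second part of (18) gives $g(\beta)<\beta$. The maximum in (18) is attained, which proves the claim. ∎

## 3 Applications to technical analysis

### 3.1 Trading one share for a rise

Let $S_0,S_1,\dots$ be rescaled prices of a stock. Let the first coordinate of $x_i$ be $S_{i-1}$, and denote its reported value by $\tilde S_{i-1}$. The other coordinates may hold arbitrary indicators. We use the forecaster of Theorem 1.

*Speculator* has a private entry rule $\mathcal S$. He sees the report, and if it belongs to $\mathcal S$, he buys one share at $S_{i-1}$ and sells it at $S_i$. As in [10], his gain splits into three terms:

$$
\mathcal K_n=\sum_{i\le n}I_i(\tilde p_i-\tilde S_{i-1})+\mathcal E_n+\sum_{i\le n}I_i(\tilde S_{i-1}-S_{i-1}). \tag{19}
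$$

Let $\Psi(L)=C(L^\alpha+\sqrt{\tau L}+\tau)$ be the bound in (2). With probability at least $1-e^{-\tau}$, the last two terms together are at most $\Psi(L_n)$ in absolute value.

Let $0<\epsilon,\gamma<1$ and $\mathcal S_\epsilon=\{(p,x):p>x^1+\epsilon\}$. For any $\mathcal S\subseteq\mathcal S_\epsilon$, the first term of (19) is at least $\epsilon L_n$. Young's inequality gives $\Psi(L)\le\gamma\epsilon L+B$, where

$$
B=C\Bigl((\gamma\epsilon)^{-\alpha/(1-\alpha)}+\frac\tau{\gamma\epsilon}\Bigr).
$$

Now let *Speculator* use $\mathcal S_\epsilon$, and let a rival use any Borel rule $\mathcal S'$ on the same reports. Write $\mathcal K_n'$ and $L_n'$ for the rival's gain and number of bets. Let $H_n$ count the steps on which their decisions differ. Apply (19) to $\mathcal S_\epsilon\setminus\mathcal S'$ and to $\mathcal S'\setminus\mathcal S_\epsilon$. With probability at least $1-2e^{-\tau}$,

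$$
\mathcal K_n-\epsilon L_n\ge\mathcal K_n'-\epsilon L_n'-2\Psi(H_n)\qquad\text{for all }n.
$$

If $L_n$ stays bounded and $L_n'\to\infty$, this forces $\limsup\mathcal K_n'/L_n'\le\epsilon$. Letting $\tau\to\infty$, we obtain the following result.

**Proposition 1.** *For every Borel rule $\mathcal S\subseteq\mathcal S_\epsilon$, with probability at least $1-e^{-\tau}$,*

$$
\mathcal K_n\ge(1-\gamma)\epsilon L_n-B\qquad\text{for all }n.
$$

*Suppose Speculator uses $\mathcal S_\epsilon$. For every Borel rival, almost surely, if $L_n'\to\infty$ and $\limsup\mathcal K_n'/L_n'>\epsilon$, then $L_n\to\infty$ and $\mathcal K_n\to\infty$.*

The number of bets needed for a positive average gain no longer depends on $n$. No condition is imposed on the frequency of the rival's opportunities.

### 3.2 Trading without debt

Following [10], let *Speculator* start with capital $\mathcal C_0>0$ and buy $\lambda\mathcal C_{i-1}$ shares on each selected step. Take $\lambda=\epsilon/4$. Prices lie in $[0,1]$, so he never borrows and his capital stays positive. From $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,

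$$
\ln(\mathcal C_n/\mathcal C_0)\ge\lambda\mathcal K_n-\lambda^2L_n.
$$

Proposition 1 with $\gamma=1/2$ gives the next statement.

**Proposition 2.** *For every Borel rule $\mathcal S\subseteq\mathcal S_\epsilon$, the capital is always positive. With probability at least $1-e^{-\tau}$,*

$$
\mathcal C_n\ge\mathcal C_0\exp\Bigl(\frac{\epsilon^2L_n}{16}-\frac{\epsilon B}4\Bigr)\qquad\text{for all }n.
$$

*For the rule $\mathcal S_\epsilon$ and any fixed Borel rival, the capital tends to infinity almost surely on the event that $L_n'\to\infty$ and $\limsup\mathcal K_n'/L_n'>\epsilon$.*

## 4 Conclusion

One forecaster can satisfy Dawid's criterion for every stationary checking rule of its reports, knowing neither the rule nor the law of the outcomes. The error is polynomially sublinear in the number of selected steps. At a fixed precision, sign preservation without reuse determines the optimal additive error up to logarithmic factors.

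Three questions remain open. We do not determine the numerical value of $\beta$. We do not know whether one forecaster can attain the bound of Theorem 2 at all precisions simultaneously, so the best exponent in Theorem 1 is not determined. Finally, we use optimal labelings and exact roots, and make no claim about running time.

## A Appendix

### A.1 A maximal inequality for martingales

Let $V_i$ be determined by the game through step $i$, with $|V_i|\le I_i$. Let a bar denote averaging over the report at step $i$, given the past, $x_i$ and $S_i$. For $0<\lambda\le1$, the conditional mean of $e^{\lambda V_i}$ is at most $1+\lambda\bar V_i+\lambda^2\bar I_i$. Hence $\exp(\lambda\sum_{i\le n}(V_i-\bar V_i)-\lambda^2\bar L_n)$ is a supermartingale. By Ville's inequality,

$$
\Pr\Bigl\{\exists n:\ \sum_{i\le n}(V_i-\bar V_i)>\lambda\bar L_n+\frac\tau\lambda\Bigr\}\le e^{-\tau}. \tag{20}
$$

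Taking $V_i=-I_i$ and $\lambda=1/2$ gives

$$
\Pr\{\exists n:\ \bar L_n>2L_n+4\tau\}\le e^{-\tau}. \tag{21}
$$

### A.2 Proof of Lemma 1

Monotonicity is immediate, and the last letter of any word costs $1$. Labeling the subwords on the first $m$ and last $m'$ letters separately gives $b(m+m')\le b(m)+b(m')$.

We use the standard substitution argument (compare [12, 15]). Replace every letter of an optimal random word on $m$ letters by an independent optimal word on $m'$ letters, and order the pairs lexicographically. The conditional probabilities of $U^\pm$ multiply, so (3) gives $b(mm')\ge b(m)b(m')$. Together with monotonicity, this shows that $\beta$ exists and equals $\sup_{m\ge2}\log_mb(m)$.

A deterministic labeler in the game of Section 2.4 defines a labeling with values in $\{0,1\}$. The signs counted in the cost of a word can never be erased. Therefore $b(m)\le\operatorname{opt}(m,m)$. Dagan et al. [13, Theorem 1.3] prove that $\operatorname{opt}(m,m)=O(m^{1-\eta})$ for some $\eta>0$. Hence $\beta<1$.

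For the lower bound, let $K$ be large and $u=\lceil K\ln^2K\rceil$. Record the first $K^2$ positions of a simple random walk from $0$. Stop earlier, just before it reaches $\pm2K$ or visits a site for the $(u+1)$st time. Encode the $r$th visit to $z$ by the letter $(z,r)$, in lexicographic order. This gives distinct letters from an alphabet of size at most $4Ku$.

From any position, the walk stays strictly above it for the next $K^2$ steps with probability at least $c/K$, and likewise below. So $\rho_t\ge c/K$ for every recorded position. By Kolmogorov's inequality and the same estimate, the probability of an early stop is at most $1/4+4K(1-c/K)^u\le1/2$. Thus (3) gives $b(4Ku)\ge cK/2$, and $\beta\ge1/2$. ∎

### A.3 Two limitations

**The precision cannot be scheduled in advance.** Let $k=1$, and suppose a forecaster always has $|\tilde x_n-x_n|\le\Delta_n$ for a fixed sequence $\Delta_n\to0$. This includes exact reporting of signals.

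Choose increasing $n_j$ such that $\Delta_n<2^{-j-3}$ for $n\ge n_j$. Put $x_{n_j}=2^{-j}$, and $x_n=1$ otherwise. The open intervals $A_j$ with centre $2^{-j}$ and radius $2^{-j-3}$ are disjoint. For $n\ge n_1$, we have $\tilde x_n\in A_j$ exactly when $n=n_j$.

With fair-coin outcomes, the averages of $|S_{n_j}-\tilde p_{n_j}|$ tend to $1/2$ almost surely. Fix an outcome sequence for which this holds almost surely and both outcomes occur infinitely often at the times $n_j$. Consider the two rules

$$
[0,1]\times\bigcup\{A_j:S_{n_j}=y\},\qquad y=0,1.
$$

If both satisfied (1), those averages would tend to zero. So one of these fixed rules fails with probability at least $1/2$.

**The exceptional null set must depend on the rule.** Fix any forecaster. Draw $q$ uniformly from $[1/3,2/3]$, and generate independent Bernoulli outcomes with mean $q$. Realize them by reading from a separate tape for each distinct forecast value $v_1,v_2,\dots$, numbered by first use.

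Almost surely no $v_j$ equals $q$, since the posterior of $q$ has no atoms. Also, every tape has limiting frequency $q$. So if a value is used infinitely often, its singleton violates (1).

Otherwise there are infinitely many values, each used finitely often. Suppose that infinitely many are at most $1/2$; the other case is symmetric. The value $v_j$ is determined before tape $j$ is read. By the conditional Borel–Cantelli lemma, for every $K$, infinitely many of these values have tapes starting with $K$ ones.

Select such values successively, each first used after the last use of its predecessors. At each selection take $K=10(L+1)$, where $L$ is the total number of uses of the predecessors. If infinitely many selected values are used at least their own $K$ times, the ratio in (1) exceeds $1/3$ infinitely often. Otherwise, eventually every selected step has error at least $1/2$. Thus almost surely some countable set, chosen after the game, violates (1).
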